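\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\redqueen}{\textsc{RedQueen}}
\newcommand{\cheshire}{\textsc{Cheshire}}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\ }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Steering Social Activity by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Zarezade, De, Upadhyay, Rabiee and Gomez-Rodriguez used dynamic programming to derive two feedback rules: \cheshire, which incentivizes the users of a network, and \redqueen, which times the posts of one user. Can the optimality of these rules be seen directly?

We prove their main theorem, the optimality of \cheshire, from one identity: the cost of any square-integrable control is a constant plus its mean squared distance from the rule. We assume that the incentive cost matrix is positive definite and that the associated Riccati equation has a solution on the time window. The rule is then the unique optimum whenever it is nonnegative. For a diagonal cost matrix it is always nonnegative, and the Riccati assumption is necessary for any optimum to exist. For other matrices allowed by the published statement, the theorem can fail.

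The published theorem on \redqueen{} is false. We give a counterexample, and we prove by counting that the rule is optimal when the significance is constant and the terminal penalty is a specific linear function.
\end{abstract}

\section{Introduction}

Posts in a social network compete with one another for attention, and they also provoke further posts. Zarezade et al.~\cite{steering} turned each of these effects into a control problem whose control is the intensity of a point process. In the \emph{when-to-post} problem, a user tries to stay near the top of a follower's feed. In the \emph{activity maximization} problem, a platform pays for some actions in order to trigger many more. They state one theorem for each problem, giving an optimal intensity that is affine in the current state. We call the second their main theorem, since the first was already in the preliminary version~\cite{redqueen}.

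Their argument defines a cost-to-go, establishes Bellman's principle, derives a Hamilton--Jacobi--Bellman (HJB) equation, argues that the cost-to-go is monotone, and classifies the polynomial solutions of the equation. It does not verify that the polynomial found is the cost-to-go. We avoid all of these steps by computing the cost of an arbitrary control.
\begin{itemize}
\item[I.] For activity maximization, the cost is a constant plus a square (Lemma~\ref{lem:square}). A second moment bound justifies the expectations, and the signs in the Riccati equation show that the rule is a valid intensity when the incentive cost matrix $S$ is positive and diagonal. These three short lemmas are the whole proof.
\item[II.] For when-to-post, no differential equation is needed. A competing story can be overtaken only once, and this evaluates the cross term of the square.
\end{itemize}

Neither theorem holds under its published hypotheses alone, so we state what we add. Theorem~\ref{thm:global} assumes that $S$ is positive definite, that the Riccati solution appearing in the formula exists, and that the formula is nonnegative. The last condition is automatic for diagonal $S$, the case that~\cite{steering} uses in practice. In that case Proposition~\ref{prop:blowup} shows that the Riccati assumption loses nothing: \emph{whenever an optimal intensity exists, it is the published one}. Theorem~\ref{thm:local} requires constant significance and replaces the quadratic terminal penalty by a linear one. For the quadratic penalty it only bounds the excess cost. Section~\ref{sec:examples} gives counterexamples to the unrestricted statements.

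\subsection{Related Work}

The models, the two rules and the differential equations used below are due to Zarezade et al.~\cite{steering,redqueen,cheshire}. The two functions that we evaluate along trajectories are their candidate cost-to-go functions, with some terms dropped. We use none of their lemmas. We know of no other proof of their theorems and of no earlier correction.

Verification theorems for controlled intensities are classical~\cite[Chapter~VII]{bremaud}; see~\cite{hjm} for a general martingale formulation. Applying such a theorem here would still require the algebra, the moment bound and the sign check given below, and these already suffice by themselves. Recent work on self-exciting systems includes a sufficient maximum principle under a concavity hypothesis~\cite{ed} and dynamic programming with bounded costs and uncontrolled arrivals~\cite{lwx}. Our activity maximization cost is unbounded and is not convex in the state.

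The individual tools are standard. Completing the square is the textbook approach to linear--quadratic control~\cite{brockett,yz}, and the algebra in Lemma~\ref{lem:square} amounts to checking the HJB equation. The counting identity is a rate conservation law in the sense of queueing theory~\cite{miyazawa}. The moment bound is the usual truncation and Gronwall argument, as in~\cite[Proposition~2.1]{lwx}. The sign argument is the usual one for differential equations that preserve the nonnegative orthant~\cite{smith}.

\section{Preliminaries}

We first fix the meaning of a control and then record the two probabilistic tools that we need.

\subsection{Intensities and Controls}

Time runs over $(t_0,t_f]$, and integrals without limits are over this window. Inequalities between vectors or matrices are entrywise. Counting processes are adapted to a common filtration, are right-continuous, vanish at $t_0$, and never jump simultaneously. By definition~\cite[Chapter~II]{bremaud}, a counting process $N$ has the predictable \emph{intensity} $\zeta\ge0$ if
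\begin{equation}\label{eq:intensity}
\EE\int h\,dN=\EE\int h\,\zeta\,dt\qquad\text{for every predictable }h\ge0 .
\end{equation}
Left limits are immaterial in integrals against $dt$, and we omit them there.

A \emph{control} is a predictable intensity $u\ge0$, together with the processes it drives. It may depend on the entire past. It is \emph{admissible} if $\EE\int|u|^2dt<\infty$. For the positive definite control costs considered below, this just says that the expected cost of acting is finite. Optimality always refers to admissible controls, and controls that agree $dt\otimes d\mathbb P$-almost everywhere are identified. A nonnegative feedback rule defines a control by the usual construction, one event at a time, up to a possible explosion time~\cite{jacod}.

\subsection{Expected Increments and Moments}

Let $X$ be a process that has derivative $\dot X$ between events and jumps by a predictable amount $h_j$ at the events of $N_j$. Here the $N_j$ are finitely many nonexplosive counting processes with intensities $\zeta_j$. Adding up the increments of $X$ and applying Eq.~\ref{eq:intensity} to the positive and negative parts of each $h_j$ gives Dynkin's formula,
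\begin{equation}\label{eq:dynkin}
\EE\,[X(t_f)-X(t_0)]=\EE\int\Big(\dot X+\sum_j h_j\zeta_j\Big)dt ,
\end{equation}
provided that $\EE\int(|\dot X|+\sum_j|h_j|\zeta_j)\,dt<\infty$. The next lemma supplies this integrability and rules out explosion (proven in Appendix~\ref{app:moment}).

\begin{lemma}\label{lem:moment}
Let $Z-1$ be a possibly explosive counting process with intensity at most $aZ(t-)+v(t)$, where $a\ge0$ is a constant, $v\ge0$ and $\EE\int v^2dt<\infty$. Then $\EE Z(t_f)^2<\infty$.
\end{lemma}

\section{The Local Problem: When to Post}\label{sec:local}

We begin with the single user, where the method is easiest to see. Section~\ref{sec:global} does not depend on this section.

\subsection{Problem Formulation}

The user's posts $N$ have intensity $u$. Competing stories $M$ reach her follower's feed with the Hawkes intensity
\[
\gamma(t)=\gamma_0(t)+\alpha\int_{(t_0,t)}e^{-\omega(t-\tau)}dM(\tau),
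\]
where $\alpha,\omega\ge0$ and $\gamma_0\ge0$ is deterministic and bounded. By Lemma~\ref{lem:moment}, $\EE M(t_f)^2<\infty$. Taking expectations above gives a linear Volterra equation for $\EE\gamma$ that does not involve $u$. Hence $\EE\gamma(t)$ is the same for every control.

The rank $r$ of the user's latest post starts at an integer $r_0\ge0$ and obeys $dr=dM-r(t-)\,dN$. Given $q>0$, a significance $s(t)\ge0$ and a penalty $\phi$ of at most quadratic growth, the cost is
\[
C(u)=\EE\Big[\phi(r(t_f))+\int\big(\tfrac12 s\,r^2+\tfrac12 q\,u^2\big)dt\Big].
\]
The \redqueen{} rule is $u^*(t)=\sqrt{s(t)/q}\;r(t-)$. It is admissible for bounded $s$, because $r\le r_0+M$. The theorem in~\cite[Section~3.3]{steering} asserts that it is optimal for $\phi(r)=r^2/2$ and time-varying $s$.

\subsection{Counting Overtaken Stories}

Put $c=\sqrt{qs}$ and suppose that $c$ is continuously differentiable. Completing the square gives
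\[
\tfrac12 s\,r^2+\tfrac12 q\,u^2=\tfrac q2(u-u^*)^2+c\,r\,u .
\]
Each story above the user's post is either overtaken exactly once or still there at time $t_f$. Thus, by Eq.~\ref{eq:intensity},
\begin{equation}\label{eq:count}
\EE\int r\,u\,dt=\EE\int r(t-)\,dN=r_0+\EE M(t_f)-\EE r(t_f).
\end{equation}
For constant $s$, this evaluates the cross term. In general, it shows that Eq.~\ref{eq:dynkin} applies to $X=cr$, whose expected increment is $\EE\int(\dot c\,r+c\gamma-c\,r\,u)\,dt$. Therefore
\begin{equation}\label{eq:local}
C(u)=C_0+\frac q2\,\EE\int(u-u^*)^2dt+\EE\int\dot c\,r\,dt+\EE\big[\phi(r(t_f))-c(t_f)\,r(t_f)\big],
\end{equation}
where $C_0=c(t_0)r_0+\int c\,\EE\gamma\,dt$ does not depend on the control.

\begin{theorem}\label{thm:local}
Let the significance $s$ be constant.
\begin{itemize}
\item[(a)] If $\phi(r)=\sqrt{qs}\,r$, then $u^*$ is the unique optimal intensity.
\item[(b)] If $\phi(r)=r^2/2$, then $C(u^*)-\inf_uC(u)\le\frac12\EE\,(r^*(t_f)-\sqrt{qs})^2$, where $r^*$ is the rank under $u^*$.
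\end{itemize}
\end{theorem}

\begin{proof}
In (a), the last two terms of Eq.~\ref{eq:local} vanish. In (b), they add up to $\frac12\EE(r(t_f)-c)^2-\frac12c^2$, which is at least $-\frac12c^2$ for every control.
\end{proof}

\xhdr{Remark}
If $s>0$ and $\sup_{t\ge t_0}\EE\gamma(t)^2<\infty$, the bound in (b) stays bounded as $t_f\to\infty$. To see this, apply Eq.~\ref{eq:dynkin} to $X=r^2$ under $u^*$. This is allowed because the downward jumps of $X$ total at most $(r_0+M(t_f))^2$. For $y=\EE r^2$ we get, almost everywhere,
\[
\dot y=\EE\big[(2r+1)\gamma-\sqrt{s/q}\;r^3\big]\le-y+\tfrac12\EE\gamma^2+\max_{x\ge0}\big\{x^2+\tfrac12(2x+1)^2-\sqrt{s/q}\;x^3\big\},
\]
so $y$ is bounded.

\section{The Global Problem: Activity Maximization}\label{sec:global}

We now state the network problem and prove the main theorem.

\subsection{Problem Formulation}

There are $n$ users. Their organic actions $N=(N_i)$ have intensities $\lambda(t-)$, and their incentivized actions $P=(P_i)$ have intensities $u(t)$. The state obeys
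\begin{equation}\label{eq:state}
d\lambda=\omega(\lambda_0-\lambda)\,dt+B\,dN+B\,dP ,
\end{equation}
where $\omega\ge0$, the baseline $\lambda_0\ge0$ is constant, the initial state $\lambda(t_0)\ge0$ is given, and the influence matrix $B\ge0$ has columns $b_1,\dots,b_n$. Given symmetric matrices $Q,F\ge0$ and a symmetric positive definite matrix $S$, the cost is
\[
C(u)=\EE\Big[-\tfrac12\lambda(t_f)^\top F\lambda(t_f)+\int\big(\tfrac12u^\top Su-\tfrac12\lambda^\top Q\lambda\big)dt\Big].
\]

Let $Z=1+\sum_i(N_i+P_i)$. Between events $\lambda$ relaxes towards $\lambda_0$, and each event adds a column of $B$ to it. Hence $\lambda\ge0$ and $\sum_i\lambda_i\le aZ$ for some constant $a$. Lemma~\ref{lem:moment} with $v=\sum_iu_i$ then gives
\begin{equation}\label{eq:finite}
\EE Z(t_f)^2<\infty\qquad\text{for every admissible control.}
\end{equation}

Following~\cite[Section~4.3]{steering}, define a matrix $H(t)$ and a vector $g(t)$ by
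\begin{align}
\dot H&=(\omega I-B)^\top H+H(\omega I-B)+HBS^{-1}B^\top H+Q, & H(t_f)&=-F,\label{eq:H}\\
\dot g&=(\omega I-B^\top+HBS^{-1}B^\top)\,g-\omega H\lambda_0+(HBS^{-1}-I)\,\eta, & g(t_f)&=0,\label{eq:g}
\end{align}
where $\eta=\frac12\diag(B^\top HB)$ is the vector with entries $\frac12b_i^\top Hb_i$. The matrix $H$ is symmetric, because $H^\top$ solves the same equation. Eq.~\ref{eq:g} is linear in $g$, so $g$ exists wherever $H$ does. The \cheshire{} rule is
\begin{equation}\label{eq:rule}
u^*(t)=-S^{-1}\Delta(\lambda(t-),t),\qquad\text{where}\quad\Delta(x,t)=B^\top\big(g(t)+H(t)x\big)+\eta(t).
\end{equation}

\subsection{Completing the Square}

Set $V(x,t)=g^\top x+\frac12x^\top Hx$. Then $V(\lambda(t_f),t_f)$ is the terminal penalty, and $V(x+b_i,t)-V(x,t)=\Delta_i(x,t)$. Also set
\[
\psi(t)=\omega\lambda_0^\top g-\tfrac12(B^\top g+\eta)^\top S^{-1}(B^\top g+\eta).
\]

\begin{lemma}\label{lem:square}
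Suppose that $H$ exists on $[t_0,t_f]$. For every admissible control $u$, with $u^*$ evaluated along the trajectory of $u$,
\begin{equation}\label{eq:global}
C(u)=V(\lambda(t_0),t_0)+\int\psi\,dt+\frac12\,\EE\int(u-u^*)^\top S\,(u-u^*)\,dt .
\end{equation}
\end{lemma}

\begin{proof}
For all $x$ and $t$,
\begin{equation}\label{eq:algebra}
\partial_tV+\omega(\lambda_0-x)^\top(g+Hx)+x^\top\Delta=\psi+\tfrac12x^\top Qx+\tfrac12\Delta^\top S^{-1}\Delta .
\end{equation}
Indeed, the two sides agree at $x=0$, and the gradient of their difference is
\[
\big[\dot H-2\omega H+B^\top H+HB-HBS^{-1}B^\top H-Q\big]x+\big[\dot g-\omega g+\omega H\lambda_0+(I-HBS^{-1})(B^\top g+\eta)\big].
\]
The two brackets vanish by Eqs.~\ref{eq:H} and~\ref{eq:g}.

Now apply Eq.~\ref{eq:dynkin} to $X(t)=V(\lambda(t),t)$, which jumps by $\Delta_i$ at rate $\lambda_i+u_i$. Every integrand is bounded by a constant times $Z(t_f)^2+|u|^2$, so it is integrable by Eq.~\ref{eq:finite}. The total drift of $X$ is $u^\top\Delta$ plus the left side of Eq.~\ref{eq:algebra} at $x=\lambda$. Hence
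\[
\EE\,V(\lambda(t_f),t_f)=V(\lambda(t_0),t_0)+\EE\int\big(\psi+\tfrac12\lambda^\top Q\lambda+\tfrac12\Delta^\top S^{-1}\Delta+u^\top\Delta\big)dt .
\]
Add the expected running cost to both sides. The terms in $Q$ cancel, and
\[
\tfrac12u^\top Su+u^\top\Delta+\tfrac12\Delta^\top S^{-1}\Delta=\tfrac12(u+S^{-1}\Delta)^\top S\,(u+S^{-1}\Delta).\qedhere
\]
\end{proof}

It remains to check that the rule is nonnegative. This can be read off the differential equations (proven in Appendix~\ref{app:sign}).

\begin{lemma}\label{lem:sign}
If $S^{-1}\ge0$, then $H\le0$ and $g\le0$ on every interval $[t_1,t_f]$ on which $H$ exists.
\end{lemma}

\begin{theorem}\label{thm:global}
Let $S$ be positive definite and suppose that $H$ exists on $[t_0,t_f]$. If the rule
\[
u^*(t)=-S^{-1}\Big[B^\top g(t)+B^\top H(t)\lambda(t-)+\tfrac12\diag\big(B^\top H(t)B\big)\Big]
\]
stays nonnegative along the trajectory it generates, then it is admissible and is the unique optimal intensity. It always stays nonnegative if $S^{-1}\ge0$, and in particular if $S$ is diagonal.
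\end{theorem}

\begin{proof}
Under the rule, both $|\lambda(t-)|$ and $|u^*(t)|$ are at most a constant times $Z(t-)$. So Lemma~\ref{lem:moment} with $v=0$ shows that the rule is nonexplosive and admissible. The last term of Eq.~\ref{eq:global} is the only one that depends on the control. It is nonnegative, and it vanishes exactly when $u=u^*$. Finally, if $S^{-1}\ge0$, then Lemma~\ref{lem:sign} gives $\Delta(x,t)\le0$ for all $x\ge0$, and so $u^*\ge0$.
\end{proof}

\section{Why the Hypotheses Are Needed}\label{sec:examples}

This section explains our departures from the published statements. Nothing in it is used in the proofs above.

\subsection{When to Post}

Take the window $(0,1]$, $q=r_0=1$, $\gamma_0=0$ and the published penalty $\phi(r)=r^2/2$. Then $M=0$ and $r\in\{0,1\}$. Under the control $u=\theta u^*$ we have $\EE r(t)=e^{-\theta A(t)}$, where $A(t)=\int_0^tc$. By Eq.~\ref{eq:local},
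\[
\frac{d}{d\theta}C(\theta u^*)\Big|_{\theta=1}=\big(c(1)-\tfrac12\big)A(1)\,e^{-A(1)}-\int_0^1\dot c\,A\,e^{-A}\,dt .
\]

\xhdr{The terminal penalty}
For $s=1$ the derivative is $1/(2e)>0$. Posting slightly less often is strictly better than \redqueen, so the published theorem is false. The proposed cost-to-go in~\cite{steering} is linear in $r$ and cannot meet the terminal condition $r^2/2$.

\xhdr{Time-varying significance}
For $s(t)=t^2/4$ we have $c(t)=t/2$, and the derivative is $-\frac12\int_0^1Ae^{-A}dt<0$. Here $\phi(r)=c(1)r$ on $\{0,1\}$, so \redqueen{} fails even with the matching linear penalty.

\medskip
Both examples persist for a Poisson feed of small rate $\varepsilon$, which changes the cost of each fixed rule $\theta u^*$ by $O(\varepsilon)$.

\subsection{Activity Maximization}

The published statement asks only that $S$ be symmetric with nonnegative entries. For the first two examples, take $n=2$, $Q=0$, $F=I$, $b_1=(0,1)^\top$ and $b_2=0$.

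\xhdr{Positive definiteness}
Let $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. The constant control $u=(\theta,0)^\top$ is free, and $\EE\lambda_2(t_f)\to\infty$ as $\theta\to\infty$. The cost is unbounded below, so no control is optimal.

\xhdr{Nonnegativity}
Let $S=\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Since $\Delta_2=0$, the rule is $u^*=-\frac13\Delta_1\,(2,-1)^\top$. Moreover, $\Delta_1(x,t_f)=-x_2-\frac12<0$ for $x\ge0$. By continuity, on a short window $u_2^*$ is negative from the start, so it is not an intensity.

\xhdr{Existence of the Riccati solution}
For $n=1$, $B=S=F=\omega=1$ and $Q=0$, Eq.~\ref{eq:H} gives $H(t)=-1/(1-(t_f-t))$. The rule is thus undefined on windows of length at least one. For diagonal $S$, this happens only when the problem itself has no solution (proven in Appendix~\ref{app:blowup}).

\begin{proposition}\label{prop:blowup}
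Let $S$ be diagonal and positive definite. If $H$ does not exist on all of $[t_0,t_f]$, then $\inf_uC(u)=-\infty$.
\end{proposition}

\section{Conclusions}

Both feedback rules of~\cite{steering} come from completing a square. For a positive diagonal incentive cost, the picture is complete: either the Riccati equation is solvable on the window and \cheshire{} is the unique optimum, or the cost is unbounded below. \redqueen{} is exactly optimal for constant significance and the penalty $\sqrt{qs}\,r$. We have not determined the optimal posting intensity for the quadratic penalty or for varying significance. Nor have we determined the optimal incentives when a non-diagonal $S$ makes the \cheshire{} formula negative.

\appendix

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

For an integer $m\ge1$, let $Z_m=\min(Z,m)$. At an event, $Z_m^2$ increases by $2Z(t-)+1$ if $Z(t-)<m$, and is unchanged otherwise. For $z\ge1$ we have $(2z+1)(az+v)\le(3a+3)z^2+v^2$. So Eq.~\ref{eq:intensity} gives
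\[
\EE Z_m(t)^2\le1+\EE\int v^2d\tau+(3a+3)\int_{t_0}^t\EE Z_m(\tau)^2\,d\tau .
\]
Gronwall's inequality bounds $\EE Z_m(t_f)^2$ uniformly in $m$, and monotone convergence completes the proof. \qed

\section{Proof of Lemma~\ref{lem:sign}}\label{app:sign}

Put $K(\tau)=-H(t_f-\tau)$ and $k(\tau)=-g(t_f-\tau)$. Then $K(0)=F$, $k(0)=0$, and
\begin{align*}
K'+2\omega K&=B^\top K+KB+KBS^{-1}B^\top K+Q,\\
k'+\omega k&=(B^\top+KBS^{-1}B^\top)\,k+\omega K\lambda_0+\tfrac12(KBS^{-1}+I)\diag(B^\top KB).
\end{align*}
The vector $y$ of all entries of $K$ and $k$ therefore solves $y'+Dy=p(y)$ with $y(0)\ge0$, where $D$ is diagonal and $p$ is a polynomial map with nonnegative coefficients.

Let $z$ be the maximal solution of the locally Lipschitz equation $z'+Dz=p(z^+)$ with $z(0)=y(0)$, where $z^+$ is the entrywise positive part. Then $e^{D\tau}z$ is nondecreasing, so $z\ge0$, and $z$ solves the same equation as $y$. By uniqueness, $z=y$ wherever both are defined. In particular, $z$ cannot blow up on $[0,t_f-t_1]$, and $y=z\ge0$ there. \qed

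\section{Proof of Proposition~\ref{prop:blowup}}\label{app:blowup}

Let $(t_*,t_f]$, with $t_*\ge t_0$, be the maximal interval on which $H$ exists, so that $H$ is unbounded near $t_*$. For $t_1\in(t_*,t_f)$, use the control that is zero until $t_1$ and follows Eq.~\ref{eq:rule} afterwards. It is admissible by Lemmas~\ref{lem:moment} and~\ref{lem:sign}, and its running cost before $t_1$ is nonpositive. The proof of Lemma~\ref{lem:square} applies on $(t_1,t_f]$. Since $H,g,\eta\le0$, it gives
\[
\inf_uC(u)\le\EE\,V(\lambda(t_1),t_1)+\int_{t_1}^{t_f}\psi\,dt\le-\frac12\int_{t_1}^{t_f}\eta^\top S^{-1}\eta\,dt .
\]
It thus suffices to show that $\int_{t_*}^{t_f}|\eta|^2dt=\infty$.

Let $L=-B^\top HB\ge0$, so that $\tr L=-2\sum_i\eta_i$. By Eq.~\ref{eq:H},
\begin{align*}
\dot HB&=(\omega I-B)^\top HB+HB(\omega I-B)-HBS^{-1}L+QB,\\
-\dot L&=B^\top L+LB-2\omega L+LS^{-1}L+B^\top QB .
\end{align*}
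If $L$ were bounded, the first equation would be linear in $HB$ with bounded coefficients. Then $HB$ would be bounded, and by Eq.~\ref{eq:H} so would $H$. Hence $L$ is unbounded near $t_*$.

Write $|L|$ for the Frobenius norm and $\kappa_1,\kappa_2,\kappa_3$ for positive constants. The second equation gives $|\dot L|\le\kappa_1(1+|L|)^2$. So $1/(1+|L|)$ is $\kappa_1$-Lipschitz and tends to zero at $t_*$, which yields
\[
1+|L(t)|\ge\frac1{\kappa_1(t-t_*)} .
\]
Taking traces in the same equation and dropping nonnegative terms,
\[
-\frac{d}{dt}\big(e^{-2\omega t}\tr L\big)\ge e^{-2\omega t}\tr(LS^{-1}L)\ge\kappa_2|L|^2 .
\]
Integrating from $t$ to $t_f$ gives $\tr L(t)\ge\kappa_3/(t-t_*)$ for $t$ near $t_*$. Hence $|\eta|^2$ is not integrable. \qed

\end{document}
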